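# A direct proof of quadratic growth for Moreau-Yosida regularized semilinear elliptic control problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the sufficient optimality condition of Krumbiegel, Neitzel, and Rösch for Moreau-Yosida regularized control problems. For distributed control of a monotone semilinear elliptic equation in two or three dimensions, with a nonlinearity whose second derivative is locally Lipschitz, it states that a stationary point at which a certain quadratic form is coercive on $L^2(\Omega)$ satisfies a quadratic growth condition in an $L^2$-neighborhood. We bound the penalty from below by its tangent and apply the coercivity assumption to one suitably chosen direction. Neither virtual controls nor differentiability of the control-to-state operator are needed.

**MSC:** 49K20, 49M29

**keywords:** Optimal control, semilinear elliptic equation, Moreau-Yosida regularization, sufficient optimality conditions, quadratic growth

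## 1 Introduction

This note is concerned with the penalized optimal control problem

$$
\left.
\begin{aligned}
\min\quad & J^{MY}(y,u):=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Omega)}^2+\frac\gamma2\|(y_c-y)_+\|_{L^2(\Omega)}^2\\
& Ay+d(x,y)=u\quad\text{in }\Omega\\
& \partial_{n_A}y=0\quad\text{on }\Gamma\\
& u_a\le u(x)\le u_b\quad\text{a.e. in }\Omega,
\end{aligned}
\right\}\tag{P$^{MY}$}
$$

where $(f)_+=\max\{0,f\}$ and the data are specified in Assumption 1. The last term of the objective is the Moreau-Yosida penalty of Ito and Kunisch, [6]. It replaces the state constraint $y\ge y_c$, whose multipliers are in general measures, cf. [3]. The problem is nonconvex and the penalty is not twice differentiable, so the usual second order theory does not apply directly.

Krumbiegel, Neitzel, and Rösch nevertheless obtained a second order sufficient condition, [8, Theorem 5]. They identify (P$^{MY}$) with an instance of the virtual control concept of [9] and match the two optimality systems. They then prove quadratic growth for the enlarged problem and translate it back. The growth estimate rests on the $C^2$-regularity of the control-to-state operator and on a Lipschitz estimate for the Hessian of the Lagrangian, both quoted from [11]. The analysis of augmented Lagrange subproblems in [7, Section 6] draws on the same reformulation.

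We prove this theorem directly, from two observations. First, only a lower bound for the objective is required, so the convex penalty may be replaced by its tangent. Second, the difference of two states solves the linearized equation *exactly* if the difference of the controls is corrected by a quadratic term. Inserting this corrected direction into the coercivity condition leaves only a Taylor remainder of the real function $d(x,\cdot)$. Beyond basic Sobolev space theory, the argument uses one standard $L^\infty$-estimate, which we also prove.

The ingredients have precedents. Smooth minorants built from a subgradient are classical in convex composite optimization, see Ioffe, [5], and Burke, [2]. The exact expansion of the cost by means of the adjoint state is used by Ahmad Ali, Deckelnick, and Hinze, [1, proof of Theorem 3.1], to obtain a criterion for global optimality; see also [4, Lemma 5.2]. A second order analysis in terms of control-state pairs, for a smooth objective, is given by Vexler, [12]. Our contribution is to combine the first two ideas with the corrected direction. In section 5, we record that the same proof covers other convex penalties.

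## 2 Assumptions and an estimate for the state equation

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_q$ for the norm of $L^q(\Omega)$. The argument $x$ of $d$ is usually omitted.

**Assumption 1.**

- *$\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded Lipschitz domain with boundary $\Gamma$. Moreover, $y_d\in L^2(\Omega)$, $y_c\in L^\infty(\Omega)$, $u_a<u_b$, and $\nu,\gamma>0$.*

- *The operator $A$ and its conormal derivative are given by the form*
$$a(y,v)=\int_\Omega\sum_{i,j=1}^N a_{ij}\,\partial_{x_i}y\,\partial_{x_j}v\,dx,$$
*where $a_{ij}\in L^\infty(\Omega)$ and $\sum_{i,j}a_{ij}(x)\xi_i\xi_j\ge\theta|\xi|^2$ for some $\theta>0$, almost all $x$, and all $\xi\in\mathbb R^N$.*

- *The function $d(x,y)$ is measurable in $x$ and, for almost all $x$, of class $C^2$ in $y$. The functions $d(\cdot,0)$, $d_y(\cdot,0)$, $d_{yy}(\cdot,0)$ are essentially bounded, and for each $M>0$ there is $L_M$ with*
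$$\|d_{yy}(\cdot,y_1)-d_{yy}(\cdot,y_2)\|_\infty\le L_M|y_1-y_2|\quad\text{for }|y_1|,|y_2|\le M.$$

- *We have $d_y\ge0$, and $d_y>0$ on $E_\Omega\times\mathbb R$ for a set $E_\Omega\subset\Omega$ of positive measure.*

This includes the setting of [8], where the domain and the coefficients are more regular. A *state* associated with $u\in L^2(\Omega)$ is a function $y\in H^1(\Omega)\cap L^\infty(\Omega)$ with

$$a(y,v)+(d(y),v)=(u,v)\quad\forall v\in H^1(\Omega).\tag{1}$$

Lemma 1 below shows that a control has at most one state, denoted by $G(u)$ when it exists. We put $U_{ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\text{ a.e.}\}$ and call $(y,u)$ *admissible* if $u\in U_{ad}$ and $y=G(u)$. Since we only compare admissible pairs, no existence theorem for (1) is needed.

Recall that, if $0\le m\in L^\infty(\Omega)$ is positive on $E_\Omega$, then $a(v,v)+(mv,v)$ is coercive on $H^1(\Omega)$ by the generalized Poincaré inequality. As $N\le3$, Sobolev's embedding yields a constant $c=c(\Omega,\theta,m)$ with

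$$\|v\|_6^2\le c\,\big(a(v,v)+(mv,v)\big)\quad\forall v\in H^1(\Omega).\tag{2}$$

The following Lipschitz estimate is standard, cf. [11, Theorem 4.16]. For completeness, we prove it by Stampacchia's truncation method, [10].

**Lemma 1.** *Let Assumption 1 hold and let $M>0$. There is $C_0=C_0(\Omega,\theta,d,M)>0$ such that any two states $\bar y,y$, associated with $\bar u,u\in L^2(\Omega)$, satisfy*

$$\|y-\bar y\|_\infty\le C_0\|u-\bar u\|,\tag{3}$$

*provided that $\|\bar y\|_\infty\le M$ and $C_0\|u-\bar u\|<1$.*

*Proof.* Put $z=y-\bar y$, $h=u-\bar u$, and $T=\max\{1,\|z\|_\infty\}$. The function $m(x)=\min_{|t|\le M+1}d_y(x,t)$ is admissible in (2). For $s\ge0$, let $v=(z-s)_+$ and $\omega(s)=|\{z>s\}|^{1/6}$. Where $v>0$, we have $d(y)-d(\bar y)\ge m\min\{z,1\}\ge mv/T$. Testing the difference of the state equations with $v$ and using (2) and Hölder's inequality, we get

$$\|v\|_6^2\le cT(h,v)\le cT\|h\|\,\|v\|_6\,\omega(s)^2 .$$

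Hence, for any $B>cT\|h\|$ and all $t>s\ge0$,

$$(t-s)\,\omega(t)\le\|v\|_6\le B\,\omega(s)^2 .$$

For $s_n=4B|\Omega|^{1/6}(1-2^{-n})$, induction gives $\omega(s_n)\le2^{-n}|\Omega|^{1/6}$, so that $z\le4B|\Omega|^{1/6}$ a.e. The same argument applies to $-z$. With $C_0=4c|\Omega|^{1/6}$, we obtain $\|z\|_\infty\le C_0T\|h\|<T$. This forces $T=1$, and (3) follows. $\square$

## 3 The optimality system of the regularized problem

An admissible pair $(\bar y,\bar u)$ is called *stationary* if there is an adjoint state $\bar p\in H^1(\Omega)$ such that

$$a(v,\bar p)+(d_y(\bar y)\bar p,v)=(\bar y-y_d-\bar\lambda,v)\quad\forall v\in H^1(\Omega),\tag{4}$$

$$(\bar p+\nu\bar u,u-\bar u)\ge0\quad\forall u\in U_{ad},\tag{5}$$

$$\bar\lambda=\gamma(y_c-\bar y)_+.\tag{6}$$

These are the first order conditions (11)–(13) of [8]. For $k\in L^2(\Omega)$, let $Sk\in H^1(\Omega)$ solve the linearized equation

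$$a(Sk,v)+(d_y(\bar y)Sk,v)=(k,v)\quad\forall v\in H^1(\Omega),\tag{7}$$

which is uniquely solvable by the Lax-Milgram lemma. Testing (4) with $Sk$ and (7) with $\bar p$ gives

$$(\bar y-y_d-\bar\lambda,Sk)=(\bar p,k)\quad\forall k\in L^2(\Omega).\tag{8}$$

The second order condition reads as follows.

**Assumption 2.** *There is $\alpha>0$ such that*

$$\|Sk\|^2-\big(\bar p,d_{yy}(\bar y)(Sk)^2\big)+\nu\|k\|^2\ge\alpha\|k\|^2\quad\forall k\in L^2(\Omega).\tag{9}$$

**Remark 1.** This is condition (29) of [8]. It is also stated there in the form (28), whose left-hand side is

$$\|G'(\bar u)k\|^2+\nu\|k\|^2+(\bar y-y_d-\bar\lambda,G''(\bar u)k^2),$$

with $G'(\bar u)k=Sk$ and $G''(\bar u)k^2=-S\big(d_{yy}(\bar y)(Sk)^2\big)$. By (8), this expression equals the left-hand side of (9).

## 4 Sufficient optimality conditions

We can now state and prove the theorem of [8].

**Theorem 1.** *Let Assumption 1 hold, and let $(\bar y,\bar u)$ be a stationary pair that satisfies Assumption 2. Then for every $\beta\in(0,\alpha/2)$ there is $\delta>0$ such that*

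$$J^{MY}(y,u)\ge J^{MY}(\bar y,\bar u)+\beta\|u-\bar u\|^2\tag{10}$$

*for all admissible pairs $(y,u)$ with $\|u-\bar u\|\le\delta$. In particular, $(\bar y,\bar u)$ is a strict local solution of* (P$^{MY}$).

*Proof.* Fix $M>\|\bar y\|_\infty$, take $C_0$ from Lemma 1, and let $(y,u)$ be admissible with $C_0\|u-\bar u\|<1$. Put

$$h=u-\bar u,\qquad z=y-\bar y,\qquad r=d(y)-d(\bar y)-d_y(\bar y)z .$$

Subtracting the state equations shows that

$$z=S(h-r).\tag{11}$$

By Lemma 1, $\|z\|_\infty\le C_0\|h\|<1$. Taylor's formula for $d(x,\cdot)$ on $[-M-1,M+1]$ therefore gives

$$\|r\|_\infty\le C\|h\|^2,\qquad\|2r-d_{yy}(\bar y)z^2\|_\infty\le C\|h\|^3,\tag{12}$$

where $C$ depends only on $d$, $M$, and $C_0$.

The convex function $t\mapsto\frac12(t_+)^2$ lies above its tangents. In view of (6), this means

$$\frac\gamma2\|(y_c-y)_+\|^2\ge\frac\gamma2\|(y_c-\bar y)_+\|^2-(\bar\lambda,z).\tag{13}$$

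Let $D=J^{MY}(y,u)-J^{MY}(\bar y,\bar u)$. We expand the two quadratic terms of the objective and estimate

$$
\begin{aligned}
2D&\ge\|z\|^2+\nu\|h\|^2+2(\bar y-y_d-\bar\lambda,z)+2\nu(\bar u,h)&&\text{by (13)}\\
&=\|z\|^2+\nu\|h\|^2-2(\bar p,r)+2(\bar p+\nu\bar u,h)&&\text{by (8), (11)}\\
&\ge\|z\|^2+\nu\|h\|^2-2(\bar p,r)&&\text{by (5)}\\
&\ge\nu\|h\|^2+(\alpha-\nu)\|h-r\|^2-\big(\bar p,2r-d_{yy}(\bar y)z^2\big)&&\text{by (9) with }k=h-r\text{, and (11).}
\end{aligned}
$$

By (12), both $\|h-r\|^2-\|h\|^2=\|r\|^2-2(h,r)$ and the last inner product are bounded in modulus by a multiple of $\|h\|^3$. Thus

$$2D\ge\alpha\|h\|^2-C_1\|h\|^3,\qquad C_1=C'\big(|\alpha-\nu|+\|\bar p\|_1\big),\tag{14}$$

where $C'$ depends only on $\Omega,\theta,d,M$. Any $\delta>0$ with $C_0\delta<1$ and $C_1\delta\le\alpha-2\beta$ yields (10). $\square$

**Remark 2.** The parameter $\gamma$ does not appear in (14). Consider a family of stationary pairs, indexed by $\gamma$, that satisfy (9) with a common $\alpha$ and have uniformly bounded $\|\bar y\|_\infty$ and $\|\bar p\|_1$. Then (10) holds for the whole family with the same $\beta$ and $\delta$.

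## 5 Generalizations

The form of the penalty entered the proof only through (13), which is a subgradient inequality. Write $J(y,u)=\frac12\|y-y_d\|^2+\frac\nu2\|u\|^2$. The proof of Theorem 1 then gives the following statement without change.

**Corollary 1.** *Let Assumption 1 hold and let $\Phi\colon L^2(\Omega)\to\mathbb R$ be convex. Suppose that an admissible pair $(\bar y,\bar u)$ satisfies (4), (5), and (9) with some $\bar p\in H^1(\Omega)$ and some $\bar\lambda\in L^2(\Omega)$ such that $-\bar\lambda\in\partial\Phi(\bar y)$. Then the conclusion of Theorem 1 holds with $J(y,u)+\Phi(y)$ in place of $J^{MY}(y,u)$.*

Examples are the exact penalty $\gamma\|(y_c-y)_+\|_1$, penalties for two-sided state bounds, and augmented Lagrange terms $\frac1{2\gamma}\|(\mu+\gamma(y_c-y))_+\|^2$ with $\mu\in L^2(\Omega)$, of the type used in [7].

## 6 Conclusions

The missing second derivative of the Moreau-Yosida penalty is no obstacle to the sufficient condition of [8], because the penalty is convex in the state. Once it is replaced by its tangent, quadratic growth follows from the adjoint identity, the coercivity condition in the direction $h-r$, and Taylor's formula in one real variable. The same four-line estimate applies to any finite convex penalty on $L^2(\Omega)$ and shows how the radius of local optimality depends on the data.
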